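# The Exact Missed Energy in Bernoulli-Gaussian Sparsity Pattern Recovery under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector with Bernoulli support and Gaussian amplitudes is observed through a fixed matrix in Gaussian noise. Assuming the restricted isometry property (RIP), Som and Potter bounded the energy of the coefficients missed by the MAP support estimate. Their bound grows with the signal-to-noise ratio (SNR). We show that this energy decays as the inverse square root of the SNR, up to logarithms. Above a polylogarithmic SNR and sparsity level, we determine its leading term exactly, for every matrix with RIP constant less than one. No estimator with comparably few false alarms has a smaller leading term. For unit-norm columns and vanishing signal density, the answer is the same as for orthonormal columns. We also find the limiting probability of perfect support recovery.

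## 1 Introduction

Let
$$y=Ax+e,$$
where $A\in\mathbb R^{M\times N}$ is a known matrix, $x$ is a sparse random signal and $e$ is noise. When the nonzero entries of $x$ are Gaussian, some of them are too small to detect. A natural measure of the quality of a support estimate is then the signal energy that it leaves out. This article determines that energy for the maximum a posteriori (MAP) estimate, assuming only that $A$ satisfies RIP.

Sections 1.1 and 1.2 review earlier work and describe what is new. Section 2 gives the model, the estimator and three theorems. Section 3 contains the proofs, and Section 4 discusses the results and their limits.

### 1.1 Related Work

Write $p$ for the probability that a coefficient is active, $k=Np$, and $\rho$ for the ratio of the amplitude variance to the noise variance $\sigma_e^2$. Our starting point is Theorem 1 of Som and Potter [1]. For RIP constant at most $1/3$, it bounds the missed energy by a quantity of order $k\sigma_e^2[\ln(1+\rho)+\ln(1/p)]$. The authors observe that this is loose at high SNR. Their proof applies a chi-squared tail bound on a subspace that depends on the noise, and we do not rely on it.

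More precise results mostly concern random or orthogonal matrices. Akçakaya and Tarokh [2] studied an energy criterion for Gaussian matrices. Reeves and Gastpar [3] found how the number of measurements scales with the SNR and the fraction of errors. Replica calculations reduce the problem to a scalar channel for large random matrices [4, 5], and Reeves and Pfister [6] proved the prediction for the minimum mean squared error with Gaussian matrices. For amplitudes bounded away from zero, the minimax Hamming risk is studied in [7] for orthogonal matrices and in [8] for Gaussian ones.

For fixed matrices, Ndaoud [9] obtained sharp minimax estimation constants when the RIP constant tends to zero. Chen, Guntuboyina and Zhang [10] gave Bayes risk lower bounds up to constant factors. Jin, Zhang and Zhang [11] found Hamming rates, up to logarithmic factors, for sparse Gram matrices. They also showed that $\ell_0$ penalization can be suboptimal in their rare and weak signal model. Chen, Li, Tian and Zhu [12] showed that optimal coordinatewise recovery needs order $k^2$ Gaussian measurements if signal and noise are adversarial, far more than RIP needs.

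### 1.2 Contributions

Our first result is a bound, valid at every SNR, that recovers the order of the bound in [1] and decays at high SNR. Our main result gives the exact leading term of the missed energy, with a non-asymptotic error and a matching converse for all estimators. We know of no earlier result of this precision for an arbitrary matrix whose RIP constant stays bounded away from zero.

The main tool is Proposition 3. It splits every small set of columns into a correlated part and an almost orthogonal part, and shows that a large correlated part is rare. Its proof adapts the barrier method of Batson, Spielman and Srivastava [13]. Related ideas are the conditioning of random subdictionaries [14] and the decomposition into correlated components in [11]. Proposition 2 is a Chernoff bound, and Proposition 5 uses the double counting of Kővári, Sós and Turán [15].

## 2 Problem Statement

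### 2.1 Signal Model

Each index belongs to the support $S$ independently with probability $p<1/2$. Given $S$, the entries $x_j$, $j\in S$, are independent $\mathcal N(\mu_1,\sigma_1^2)$, and the other entries vanish. The noise $e\sim\mathcal N(0,\sigma_e^2I)$ is independent of $x$. Put
$$k=Np,\qquad \kappa=\frac p{1-p},\qquad \rho=\frac{\sigma_1^2}{\sigma_e^2}.$$
We assume $k\ge4$.

### 2.2 Coherence of Measurement Matrix

The matrix $A$ is deterministic, with columns $a_j$. For some $\varepsilon<1$ and every $u$ with at most $4k$ nonzero entries, we assume
$$(1-\varepsilon)\|u\|^2\le\|Au\|^2\le(1+\varepsilon)\|u\|^2 .$$
Norms are Euclidean or spectral. We write $\alpha=1-\varepsilon$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\varepsilon$ and may change from line to line.

### 2.3 Support Recovery

For an index set $T$, let $\Phi(T)=\sigma_1^2A_TA_T^\top+\sigma_e^2I$. For $\lambda\ge0$, let $\widehat S$ minimize
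$$\Gamma(T)=\ln\det\Phi(T)+(y-\mu_1A_T\mathbf 1)^\top\Phi(T)^{-1}(y-\mu_1A_T\mathbf 1)+\Big(2\ln\frac1\kappa+\lambda\Big)|T|$$
over $|T|\le2k$, with any fixed rule for ties. **The case $\lambda=0$ is exactly the constrained MAP estimator of [1].** A positive $\lambda$ serves only to extend our results to a wider range of parameters. The missed indices and the false alarms are
$$D=S\setminus\widehat S,\qquad F=\widehat S\setminus S .$$

### 2.4 Energy in Missed Coefficients

**Theorem 1 (Energy Bound at Every SNR).** *Let $L_0=2+\ln(1+2\rho)+2\ln(1/\kappa)$, let $0\le\lambda\le L_0$, and put $\ell=L_0/\sqrt{1+\lambda}$. For every $t>0$, with probability at least $1-e^{-k(2\ln2-1)}-3e^{-t}$,*
$$\|x_D\|^2\le C\sigma_e^2\min\Big\{kL_0+t,\ \ \ell^2\Big(\frac{k\ell}{\sqrt\rho}+t\Big)\Big\}.$$

The first expression has the order of the bound in [1]. The second shows the decay with $\rho$.

To state the exact result, define
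$$L=\ln\rho+\frac{\mu_1^2}{\sigma_1^2}+2\ln\frac1\kappa,\qquad w=k\sqrt{\frac{2L}{\pi\rho}}\;e^{-\mu_1^2/2\sigma_1^2},\qquad \eta=\frac{\lambda+\ln L}{L}.$$
For $j\in S$, the gain of column $j$ in the presence of the other active columns is
$$s_j=\sigma_e^2\,a_j^\top\Phi(S\setminus\{j\})^{-1}a_j .$$
The set of weak coefficients is $W=\{j\in S:s_jx_j^2\le\sigma_e^2L\}$.

The size constraint forces large errors when $S$ is unusually large. We therefore write $\mathbb E^*$ for expectation restricted to the event $\{|S|\le3k/2\}$, which has probability at least $1-e^{-k/10}$. Set
$$\vartheta_i=\frac1k\,\mathbb E^*\sum_{j\in S}s_j^{-i/2},\qquad i=1,3 .$$
These numbers lie between $c$ and $C$. Our hypothesis is
$$L\ge3,\qquad \eta\le\eta_0,\qquad \rho\ge\eta^{-8}L\Big(1+\frac{\mu_1^2}{\sigma_1^2}\Big),\qquad k\ge\min\{\eta^{-4},(\ln N)^5\}.\tag{H}$$

**Theorem 2 (Exact Energy in Missed Coefficients).** *There is $\eta_0>0$, depending only on $\varepsilon$, such that (H) implies the following.*

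*(a) The missed coefficients are essentially the weak ones, and false alarms are negligible:*
$$\mathbb E^*\sum_{j\in D\triangle W}\Big(L+\frac{x_j^2}{\sigma_e^2}\Big)\le C\eta^{1/3}Lw,\qquad \mathbb E^*|F|\le\frac{Cw}{\ln(1/\eta)}.\tag{1}$$
*Moreover,*
$$\mathbb E^*\|x_D\|^2=\big(1+O(\eta^{1/3})\big)\frac{\vartheta_3}3\,\sigma_e^2Lw,\qquad \mathbb E^*|D|=\big(1+O(\eta^{1/3})\big)\vartheta_1w .\tag{2}$$

*(b) Every estimator $\widetilde S$ with $\mathbb E^*|\widetilde S\setminus S|\le Le^\lambda w$ satisfies*
$$\mathbb E^*\|x_{S\setminus\widetilde S}\|^2\ge(1-C\eta^{1/3})\frac{\vartheta_3}3\,\sigma_e^2Lw .$$

*(c) Consider any sequence of problems satisfying (H), with unit-norm columns, fixed $\varepsilon$, $\eta\to0$ and $p\to0$. Then $\vartheta_1,\vartheta_3\to1$, so that*
$$\mathbb E^*\|x_D\|^2\sim\frac13\sqrt{\frac2\pi}\;Np\,\frac{\sigma_e^3}{\sigma_1}\,L^{3/2}\,e^{-\mu_1^2/2\sigma_1^2}.\tag{3}$$
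*If also $w\to\infty$, the ratio of $\|x_D\|^2$ to the right side of (3) tends to one in probability.*

For the estimator of [1], we have $\eta=(\ln L)/L$. In that case (H) holds as soon as $L\ge C$, $\rho\ge L^{10}$ and $k\ge(\ln N)^5$. When $\mu_1=0$, the first two conditions hold for every $\rho\ge C\ln^{10}(1/p)$.

With $\lambda$ free, the range is wider. If $\mu_1=0$, $k\to\infty$ and $\rho/\ln(1/p)\to\infty$, choose $\lambda$ so that $\eta=\max\{(\ln L)/L,\ k^{-1/4},\ (L/\rho)^{1/8}\}$. Then $\eta\to0$ and (H) eventually holds.

### 2.5 Perfect Support Recovery

**Theorem 3 (Probability of Perfect Support Recovery).** *Along any sequence as in the first sentence of Theorem 2(c), $\mathbb P[\widehat S=S]-e^{-w}\to0$. In particular, $\mathbb P[\widehat S=S]\to1$ if and only if $w\to0$.*

The sufficient condition in [1] requires $|\mu_1|$ to be at least of order $\sigma_1\sqrt k$. In the setting of Theorem 3, $|\mu_1|\ge\sigma_1\sqrt{2\ln k}$ suffices, and at high enough SNR the mean may be zero.

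## 3 Proofs

By scaling we take $\sigma_e=1$. We write $\mu=\mu_1$, and $g$ for the density of $\mathcal N(\mu,\rho)$. Note that $N\kappa\le2k$.

### 3.1 Some Propositions

Fix a set $R$, which will stand for $S\cap\widehat S$. We treat its columns as noise and whiten:
$$B=\Phi(R)^{-1/2}A,\qquad z=\Phi(R)^{-1/2}(y-\mu A_R\mathbf 1),\qquad H_Q=B_Q^\top B_Q .$$
The columns of $B$ are $b_j$, and $h_j=\|b_j\|^2$.

**Proposition 1.** *Let $Q$ and $D$ be disjoint from $R$.*

*(a) If $|Q|\le4k$, then $H_Q\preceq2I$. If $|R|+|Q|\le4k$, then $H_Q\succeq\alpha I$.*

*(b) Up to a term not depending on $Q$, the cost $\Gamma(R\cup Q)$ equals*
$$G(Q)=\ln\det(I+\rho H_Q)+\min_u\Big\{\|z-B_Qu\|^2+\frac{\|u-\mu\mathbf 1\|^2}\rho\Big\}+\Big(2\ln\frac1\kappa+\lambda\Big)|Q| .$$

*(c) Given $S=R\cup D$ and $x_D$, we have $z=B_Dx_D+\xi$ with $\xi\sim\mathcal N(0,I)$.*

*Proof.* For any matrix $V$ and vector $r$,
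$$r^\top(I+\rho VV^\top)^{-1}r=\min_v\{\|r-Vv\|^2+\|v\|^2/\rho\}.\tag{4}$$
Taking $r=A_Qu$ and $V=A_R$, and applying RIP, gives (a). Part (b) follows from (4) and the identity $\Phi(R\cup Q)=\Phi(R)^{1/2}(I+\rho B_QB_Q^\top)\Phi(R)^{1/2}$. For (c), the vector $A_R(x_R-\mu\mathbf 1)+e$ is $\mathcal N(0,\Phi(R))$ and is independent of $x_D$. ∎

In particular, $\alpha\le s_j\le2$ when $|S|\le2k$. Also $s_j\le h_j$ when $R\subseteq S\setminus\{j\}$, since $\Phi$ increases with its argument.

Let $\pi(R)=p^{|R|}(1-p)^{N-|R|}$. For every nonnegative function $\psi$ of $(S\cap\widehat S,D,F,x_D)$,
$$\mathbb E\psi=\sum_R\pi(R)\sum_{D,F}\int\psi\;\mathbb P[\widehat S=R\cup F\mid S=R\cup D,\,x_D]\prod_{j\in D}\kappa g(x_j)\,dx_j,\tag{5}$$
where the sum is over disjoint $R,D,F$. These sets are deterministic inside each term.

**Proposition 2.** *Let $0<\tau\le1/2$ and $r,K\in\mathbb R$, and put*
$$Z=\Big(\frac{\alpha\tau}4\|x_D\|^2+r|F|-K|D|\Big)\mathbb 1\{|S|\le2k\}.$$
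*Then $\ln\mathbb Ee^Z\le Ne^r\omega+N\kappa\tau^{-1/2}e^{(L_0+\lambda)/2-K}$, where*
$$\omega=(\kappa e^{-\lambda/2})^{1-\tau}\frac{(1+\alpha\rho)^{\tau/2}}{(1+\tau\alpha\rho)^{1/2}}\exp\Big(-\frac{(1-\tau)\tau\alpha\mu^2}{2(1+\tau\alpha\rho)}\Big).$$

*Proof.* Fix a term of (5) with $|R\cup D|\le2k$ and $|R\cup F|\le2k$. Let $f_Q$ be the density of $\mathcal N(\mu B_Q\mathbf 1,I+\rho B_QB_Q^\top)$, and let $\phi$ be the standard Gaussian density on $\mathbb R^M$.

If $\widehat S=R\cup F$, then $G(F)\le G(D)$. Bounding $G(D)$ by the choice $u=x_D$ gives
$$1\le(\kappa e^{-\lambda/2})^{|F|}\,\frac{f_F(z)}{\phi(\xi)}\prod_{j\in D}\exp\Big(\frac{L_0+\lambda}2+\frac{(x_j-\mu)^2}{2\rho}\Big).$$
Raise this to the power $1-\tau$ and average over $\xi$. Gaussian integration and (4) give
$$\mathbb E_\xi\Big(\frac{f_F(z)}{\phi(\xi)}\Big)^{1-\tau}=\frac{\det(I+\rho H_F)^{\tau/2}}{\det(I+\tau\rho H_F)^{1/2}}\exp\Big(-\frac{1-\tau}2\min_u\Big\{\tau\|B_Dx_D-B_Fu\|^2+\frac{\|u-\mu\mathbf 1\|^2}\rho\Big\}\Big).$$
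The ratio of determinants decreases in each eigenvalue of $H_F$, and these eigenvalues are at least $\alpha$. By Proposition 1(a), the minimum is at least
$$\tau\alpha\|x_D\|^2+|F|\frac{\tau\alpha\mu^2}{1+\tau\alpha\rho}.$$
Finally, $\int g(x)e^{(1-\tau)(x-\mu)^2/2\rho}dx=\tau^{-1/2}$. For $\psi=e^Z$, the integral in (5) is therefore at most
$$(e^r\omega)^{|F|}\big(\kappa\tau^{-1/2}e^{(L_0+\lambda)/2-K}\big)^{|D|}.$$
Sum over $(D,F)\ne(\emptyset,\emptyset)$. All remaining outcomes have $Z=0$ and contribute at most $1$. ∎

For $P\subseteq U$, let $H_U^P$ be obtained from $H_U$ by keeping the diagonal and the $P\times P$ block, and setting all other entries to zero.

**Proposition 3.** *Let $1\le m\le n$ be integers. Suppose that a family of at most $N$ vectors $b_j$ satisfies $H_Q\preceq2I$ whenever $|Q|\le n$. Then each index set $U$ of size $m$ has a subset $P(U)$, empty if $m=1$, such that*
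$$\|H_U-H_U^{P(U)}\|\le16\sqrt{m/n},$$
*and, for every $q$,*
$$\#\{U:|U|=m,\ |P(U)|=q\}\le\frac{(3N)^m}{m!}\Big(\frac{4n}N\Big)^{q/2}.$$

*Proof.* Let $|V|\le m$ and $u_j=B_V^\top b_j$. For a positive semidefinite $\Psi$ and any set $J$ of $n$ indices,
$$\sum_{j\in J}u_j^\top\Psi u_j=\operatorname{tr}(\Psi B_V^\top B_JB_J^\top B_V)\le4\operatorname{tr}\Psi .$$
Hence fewer than $n$ indices violate
$$u_j^\top\Psi u_j\le(4/n)\operatorname{tr}\Psi .\tag{6}$$

*A selection procedure.* Put $\delta=4\sqrt{m/n}$ and $t_i=\delta(1+i/m)$. Fix a set $X$ with $|X|\le m$. For $V\supseteq X$, write $\Omega_V=H_V-H_V^X$.

Start from $V=X$ and examine a sequence of $m-|X|$ distinct indices outside $X$. Each is either added to $V$ or rejected. With $i=|V|$, we maintain, for both signs,
$$t_iI\pm\Omega_V\succ0,\qquad \operatorname{tr}(t_iI\pm\Omega_V)^{-1}\le2i/\delta .\tag{7}$$
This holds initially because $\Omega_X=0$.

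Let $\Psi_\pm=(t_{i+1}I\pm\Omega_V)^{-1}$. Accept the next index $j$ if (6) holds for the four matrices $\Psi_\pm,\Psi_\pm^2$. Given the past, fewer than $4n$ indices would be rejected.

To check (7) after an acceptance, let $\Psi$ be either of $\Psi_\pm$. Convexity of $1/t$ gives
$$\operatorname{tr}\Psi\le2i/\delta-(\delta/m)\operatorname{tr}\Psi^2 .$$
By (6), $u_j^\top\Psi u_j\le8m/(\delta n)=\delta/2$. The Schur complement $t_{i+1}-u_j^\top\Psi u_j$ of the enlarged matrix is therefore at least $\delta/2$. So that matrix is positive definite, and the trace of its inverse is
$$\operatorname{tr}\Psi+\frac{1+u_j^\top\Psi^2u_j}{t_{i+1}-u_j^\top\Psi u_j}\le\operatorname{tr}\Psi+\frac2\delta+\frac\delta{2m}\operatorname{tr}\Psi^2\le\frac{2(i+1)}\delta .$$
Thus (7) persists, and at the end $\|\Omega_V\|\le2\delta$.

*Counting.* For $X\subseteq U$, let $\operatorname{del}(X,U)$ be the least size of a set $Y\subseteq U\setminus X$ with $\|H_{U\setminus Y}-H_{U\setminus Y}^X\|\le2\delta$. If $\operatorname{del}(X,U)\ge l$, then every ordering of $U\setminus X$ produces at least $l$ rejections.

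When $|X|=i$, at most $(2N)^{m-i}(4n/N)^l$ sequences produce $l$ or more rejections. Hence the number of $U$ with $\operatorname{del}(X,U)\ge l$ for some $X\subseteq U$ is at most
$$\sum_{i=0}^m\frac{N^i}{i!}\frac{(2N)^{m-i}}{(m-i)!}\Big(\frac{4n}N\Big)^l=\frac{(3N)^m}{m!}\Big(\frac{4n}N\Big)^l.\tag{8}$$

*Choice of $P$.* Let $X$ attain $\operatorname{del}(\emptyset,U)$, let $Y$ attain $\operatorname{del}(X,U)$, and put $P(U)=X\cup Y$. Both sets are empty when $m=1$.

The matrix $H_U-H_U^P$ is the sum of two matrices, padded with zeros. The first is $H_{U\setminus Y}-H_{U\setminus Y}^X$. The second consists of the $(U\setminus P)\times Y$ block of $H_U$ and its transpose. That block is a submatrix of $H_{U\setminus X}-H_{U\setminus X}^\emptyset$. Each of the two matrices thus has norm at most $2\delta$, which proves the norm bound.

If $|P(U)|=q$, then $X$ or $Y$ has at least $\lceil q/2\rceil$ elements. For $4n\le N$ the count follows from (8). For $4n>N$ it is trivial. ∎

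The next proposition handles errors inside the correlated part. Its term $c\Lambda(f+d)$ is what allows every $\varepsilon<1$.

**Proposition 4.** *Let $P$ be the disjoint union of $D'$ and $F'$, of sizes $d$ and $f$, and suppose $\alpha I\preceq H_P\preceq2I$. Let $\Lambda>0$ and $x,\zeta\in\mathbb R^P$, with $x$ supported on $D'$. Define*
$$J_P(Q)=\Lambda|Q|+\min_u\|B_P(x+\zeta)-B_Qu\|^2,\qquad \Delta_P=J_P(F')-\min_{Q\in\{\emptyset,D',F'\}}J_P(Q).$$
*Then*
$$\zeta^\top H_P\zeta+2\Delta_P\ge\tfrac12\Lambda(f-d)+c\big(\Lambda(f+d)+\|\zeta\|^2+\|x\|^2\big).$$

*Proof.* Let $\beta_D$ and $\beta_F$ be the lengths of the projections of $B_P(x+\zeta)$ onto the ranges of $B_{D'}$ and $B_{F'}$. Let $\nu$ be its distance from the first range. Then $\nu^2\le\zeta^\top H_P\zeta$, $\beta_F^2\le\beta_D^2+\nu^2$, and
$$\Delta_P=\max\{0,\ \Lambda f-\beta_F^2,\ \Lambda(f-d)+\beta_D^2-\beta_F^2\}.\tag{9}$$

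Write $\mathcal T=\zeta^\top H_P\zeta+2\Delta_P$. By (9), $\mathcal T\ge\nu^2+\Delta_P\ge\Lambda(f-d)$. Therefore
$$\mathcal G:=\mathcal T-\tfrac12\Lambda(f-d)\ge\tfrac12\big(\mathcal T+\Lambda(d-f)_+\big).$$
So each of $\nu^2$, $\|\zeta\|^2$, $\Delta_P$ and $\Lambda(d-f)_+$ is at most $C\mathcal G$.

A vector $B_{D'}u$ has squared distance at least $\alpha\|u\|^2\ge(\alpha/2)\|B_{D'}u\|^2$ from the range of $B_{F'}$. With $\gamma=\sqrt{1-\alpha/2}<1$, it follows that $\beta_F\le\gamma\beta_D+\nu$, and hence $\beta_F^2\le\gamma\beta_D^2+\nu^2/(1-\gamma)$. Now (9) gives
$$(1-\gamma)\beta_D^2\le\Delta_P+\Lambda(d-f)+\frac{\nu^2}{1-\gamma}\le C\mathcal G,\qquad \Lambda f\le\Delta_P+\beta_D^2+\nu^2\le C\mathcal G .$$
Finally, $\Lambda d\le\Lambda f+\Lambda(d-f)_+\le C\mathcal G$ and $\alpha\|x+\zeta\|^2\le\beta_D^2+\nu^2\le C\mathcal G$. ∎

The last proposition shows that RIP forces the average correlation to be small.

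**Proposition 5.** *If the columns have unit norm, then for every integer $1\le r\le\sqrt k$,*
$$\frac pN\sum_{i,j}(a_i^\top a_j)^2\le\frac2r+2p+4(3p)^{1/r}.$$

*Proof.* Let $q_j$ be the fraction of indices $i$ with $(a_i^\top a_j)^2>2/(kr)$. Let $v$ be a sum of $r$ independent uniformly chosen columns with independent uniform signs. Then $(a_j^\top v)^2>2r/k$ with probability at least $(q_j/2)^r$.

The chosen indices are distinct except with probability at most $r^2/N\le p$. When they are distinct, $\|v\|^2\le2r$. RIP then allows fewer than $2k$ indices $j$ with $(a_j^\top v)^2>2r/k$. Hence $N^{-1}\sum_j(q_j/2)^r\le3p$, and Jensen's inequality gives $N^{-1}\sum_jq_j\le2(3p)^{1/r}$.

For fixed $j$, split the $Nq_j$ large terms $(a_i^\top a_j)^2$ into at most $1+Nq_j/k$ groups of size at most $\lceil k\rceil$. Each group sums to at most $2$. Thus $p\sum_i(a_i^\top a_j)^2\le2/r+2p+2q_j$. Average over $j$. ∎

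### 3.2 Proof of Theorem 1

The binomial Chernoff bound gives $\mathbb P[|S|>2k]\le e^{-k(2\ln2-1)}$. We work on $\{|S|\le2k\}$, where $|D|,|F|\le2k$.

First apply Proposition 2 with $\tau=1/2$, $r=\frac12\ln\kappa$ and $K=L_0$. Since $\omega\le\sqrt\kappa$, we get $\ln\mathbb Ee^Z\le5k$. By Markov's inequality, except with probability $e^{-t}$,
$$\frac\alpha8\|x_D\|^2\le k\ln\frac1\kappa+2kL_0+5k+t .$$
This is the first bound.

Next take $\tau=(1+\lambda)/(4L_0)$, $r=0$ and $K=2L_0$. Then $\omega\le\kappa e^{\tau L_0/2-\lambda/4}(\tau\alpha\rho)^{-1/2}$, so
$$\ln\mathbb Ee^Z\le Ck\sqrt{L_0/\rho}\le Ck\ell/\sqrt\rho .$$
Let $n_1$ count the $j\in S$ with $x_j^2\le16L_0/(\alpha\tau)=64\ell^2/\alpha$. Then $2L_0|D|\le2L_0n_1+\alpha\tau\|x_D\|^2/8$, and therefore
$$\frac{\alpha\tau}8\|x_D\|^2\le Z+2L_0n_1 .$$
The variable $n_1$ is binomial, with $\ln\mathbb Ee^{n_1}\le2\mathbb En_1\le Ck\ell/\sqrt\rho$. Except with probability $2e^{-t}$, both $Z$ and $n_1$ are at most $Ck\ell/\sqrt\rho+t$. Since $L_0/\tau=4\ell^2$, the second bound follows. ∎

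### 3.3 Proof of Theorem 2

Throughout, $\eta_0$ is sufficiently small in terms of $\varepsilon$. Put
$$\Lambda=L+\lambda,\qquad \theta=\frac\eta{\ln(1/\eta)},\qquad m=|D|+|F|,\qquad \mathcal X=\sum_{j\in D}\big(\sqrt{s_j}|x_j|-\sqrt\Lambda\big)_+^2 .$$
We have
$$L\ge1/\eta,\qquad \Lambda\le(1+\eta)L,\qquad 1\le\theta L\le4+\lambda/8 .\tag{10}$$
For the last assertion, write $\theta L=(\lambda+\ln L)/\ln(1/\eta)$. This is at least $1$ because $1/\eta\le L$. It is at most $\lambda/8$ if $\lambda\ge\ln L$. Otherwise $1/\eta\ge\sqrt L$, and it is at most $4$.

By (H), both $1/\rho$ and $\mu^2/\rho^2$ are at most $\eta^8/L$. Hence
$$g(x)\le g(0)e^{\eta^4|x|/\sqrt L}\ \text{ for all }x,\qquad g(x)=(1+O(\eta^4))g(0)\ \text{ for }|x|\le C\sqrt L.\tag{11}$$
The definitions and (H) also give
$$\kappa g(0)=\frac{e^{-L/2}}{\sqrt{2\pi}},\qquad w=2kg(0)\sqrt L\le\eta^4k,\qquad \tfrac13\sqrt Le^{-L/2}\le\frac wN\le\sqrt Le^{-L/2}.\tag{12}$$

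Steps 1–4 prove
$$\mathbb E^*\mathcal X\le C\theta Lw,\qquad \mathbb E^*|F|\le C(\theta/\eta)w .\tag{13}$$
Steps 5–7 deduce the theorem.

**Step 1: splitting the error set.** Set $m_0=\theta^2k/100$ if $k\ge\eta^{-4}$, and $m_0=\infty$ otherwise. Consider a term of (5) with
$$|R\cup D|\le3k/2,\qquad |R\cup F|\le2k,\qquad 1\le m\le m_0,$$
and put $U=D\cup F$. We choose $P\subseteq U$, depending only on $R$ and $U$.

- If $k\ge\eta^{-4}$, apply Proposition 3 to the columns $b_j$, $j\notin R$, with $n=\lceil256m/\theta^2\rceil\le4k$. Here $4n\le1028L^2m\le me^{L^{4/5}}$.
- If $k<\eta^{-4}$, take $P=U$ for $m\ge2$ and $P=\emptyset$ for $m=1$. Here (H) gives $(\ln N)^5\le k\le L^4$, so $N\le e^{L^{4/5}}$.

In both cases $H^\circ=H_U^P$ satisfies $\|H_U-H^\circ\|\le\theta$ and $\alpha I\preceq H^\circ\preceq2I$. For fixed $R$,
$$\#\{U:|U|=m,\ |P|=q\}\le\frac{(3N)^m}{m!}\Big(\frac{me^{L^{4/5}}}N\Big)^{q/2}.\tag{14}$$
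Write $d=|D\cap P|$, $f=|F\cap P|$ and $q=d+f$.

**Step 2: the noise needed to produce a given error.** Let
$$v=H_U^{-1}B_U^\top z=x_U+\zeta,\qquad \zeta\sim\mathcal N(0,H_U^{-1}).$$
For $Q\subseteq U$ define
$$J(Q)=\Lambda|Q|+\min_{\operatorname{supp}u\subseteq Q}(v-u)^\top H^\circ(v-u).$$
We compare $J$ with $G$. The minimizing vectors in both have $\|u\|^2\le C(\|v\|^2+m)$, by their normal equations. Furthermore,
$$\ln\det(I+\rho H_Q)=|Q|\ln\rho+O(m),\qquad \frac{\|u-\mu\mathbf 1_Q\|^2}\rho=\frac{|Q|\mu^2}\rho+O\Big(m+\frac{\|u\|^2}L\Big).$$
Since $\|z-B_Uu\|^2=\|z-B_Uv\|^2+(v-u)^\top H_U(v-u)$ and $1/L\le\theta$, we obtain
$$G(Q)=\|z-B_Uv\|^2+J(Q)+O(m+\theta\|v\|^2).\tag{15}$$

The function $J$ separates over the block $P$ and the single indices outside $P$. Form $Q^*$ by making the better choice at each index outside $P$, and the best of $\emptyset$, $D\cap P$ and $F\cap P$ inside $P$.

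The set $R\cup Q^*$ is feasible. In the first case of Step 1, $|R\cup U|\le3k/2+m_0\le2k$. In the second case, $Q^*\in\{\emptyset,D,F\}$. Thus $\widehat S=R\cup F$ implies, by (15),
$$\Delta:=J(F)-J(Q^*)\le C(m+\theta\|v\|^2).\tag{16}$$
Explicitly,
$$\Delta=\sum_{j\in F\setminus P}(\Lambda-h_j\zeta_j^2)_++\sum_{j\in D\setminus P}(h_jv_j^2-\Lambda)_++\Delta_P .$$

For $j\in F\setminus P$ we have the identity
$$h_j\zeta_j^2+2(\Lambda-h_j\zeta_j^2)_+=\Lambda+|h_j\zeta_j^2-\Lambda| .$$
For $j\in D\setminus P$, put $\chi_j=(\sqrt{h_j}|x_j|-\sqrt\Lambda)_+$. Then $\chi_j\le\sqrt{h_j}|\zeta_j|+(h_jv_j^2-\Lambda)_+^{1/2}$, so
$$h_j\zeta_j^2+2(h_jv_j^2-\Lambda)_+\ge c(\zeta_j^2+\chi_j^2).$$
Adding these and Proposition 4 gives $\zeta^\top H^\circ\zeta+2\Delta\ge\mathcal T_0+c\mathcal R$, where
$$\mathcal T_0=\Lambda|F\setminus P|+\tfrac12\Lambda(f-d),$$
$$\mathcal R=\sum_{F\setminus P}|h_j\zeta_j^2-\Lambda|+\sum_{D\setminus P}(\zeta_j^2+\chi_j^2)+\Lambda q+\|\zeta_P\|^2+\|x_P\|^2 .$$
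Note that $\|v\|^2+\|\zeta\|^2\le C(Lm+\mathcal R)$. We use (16), replace $H^\circ$ by $H_U$, and absorb the resulting term $C\theta\mathcal R$. This shows that $\widehat S=R\cup F$ implies
$$\zeta^\top H_U\zeta\ge\mathcal T_0+c_0\mathcal R-C\theta Lm\tag{17}$$
for some $c_0=c_0(\varepsilon)>0$.

**Step 3: summing over error sets.** Put $c_1=c_0/8$ and $\psi=\exp(c_1\mathcal X+\eta L|F|/2)$. Since $s_j\le h_j\le2$, we have $\mathcal X\le2\mathcal R$. The density of $\zeta$ is at most $\exp(-\zeta^\top H_U\zeta/2)$. By (11), (12) and (17), the integral in (5) is at most
$$e^{C\theta Lm}\iint\exp\Big(\frac{\eta L|F|}2-\frac{\mathcal T_0}2-\frac{c_0\mathcal R}4\Big)\prod_{j\in D}e^{-L/2+|x_j|/\sqrt L}\;d\zeta\,dx_D .$$
This integral factorizes as follows.

- An index of $F\setminus P$ contributes $e^{\eta L/2-\Lambda/2}\int e^{-c|h_j\zeta^2-\Lambda|}d\zeta$. The prefactor equals $\sqrt Le^{-L/2}$ and the integral is at most $C$. The contribution is at most $Cw/N$.
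- An index of $D\setminus P$ contributes at most $Ce^{-L/2}\int e^{-c\chi_j^2+|x_j|/\sqrt L}dx_j\le C\sqrt Le^{-L/2}\le Cw/N$.
- The block $P$ contributes at most
$$C^q\exp\Big(\frac{\eta Lf}2-\frac{Ld}2-\frac{\Lambda(f-d)}4-cLq\Big)\le C^qe^{-Lq/4+\eta Lq-cLq}\le\Big(\frac wN\Big)^{q/2}e^{-cLq/2}.$$

The integral in (5) is thus at most $e^{C\theta Lm}(w/N)^{m-q/2}e^{-cLq}$. Multiply by the count (14) and by the $2^m$ ways to split $U$ into $D$ and $F$. The powers of $N$ cancel, and $e^{-cLq}$ absorbs $e^{qL^{4/5}/2}$. Using $m!\ge(m/e)^m$ and $\theta L\ge1$, the total for given $R,m,q$ is at most
$$e^{C\theta Lm}(w/m)^{m-q/2}.$$
Here $1\le m-q/2\le m$, because $q=0$ when $m=1$. Consequently
$$(w/m)^{m-q/2}\le\max\{w,\ w^m/m!\}\le e^w-1 .$$

Let $\mathcal E_0=\{|S|\le3k/2,\ m\le m_0\}$ and
$$Z_0=\big(c_1\mathcal X+\tfrac12\eta L|F|-C_1\theta Lm\big)\mathbb 1_{\mathcal E_0}.$$
For $C_1$ large enough, the preceding bounds give
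$$\mathbb Ee^{Z_0}\le1+(e^w-1)\sum_{m\ge1}(m+1)4^{-m}\le e^w .$$
Jensen's inequality yields $\mathbb EZ_0\le w$.

On $\mathcal E_0$ we have $|D|\le n_2+\mathcal X/L$, where $n_2$ counts the $j\in S$ with $\alpha x_j^2\le4\Lambda$. By (11) and (12), $\mathbb En_2\le Cw$. Since $\theta$ and $\theta/\eta$ are small, the terms in $\mathcal X$ and $|F|$ coming from $C_1\theta Lm$ can be absorbed. We obtain
$$\mathbb E\big[(\mathcal X+\eta L|F|)\mathbb 1_{\mathcal E_0}\big]\le C\theta Lw .\tag{18}$$

**Step 4: large error sets.** This step is needed only when $k\ge\eta^{-4}$. Apply Proposition 2 with $\tau=\theta$, $r=\theta L$ and $K=2L$. Since $\mu^2/\rho^2\le\theta$,
$$\frac{\theta\alpha\mu^2}{1+\theta\alpha\rho}\ge\frac{\mu^2}\rho-\frac1\alpha,\qquad\text{and hence}\qquad \omega\le C\theta^{-1/2}e^{-(1-\theta)\Lambda/2}.$$
By (10) and (12), $Ne^r\omega\le Cwe^{3\theta L/2-\lambda/4}\le Cw$. As $L_0\le L+4$, the other term in Proposition 2 is at most $N\sqrt Le^{-L}\le Cw$. So $\ln\mathbb Ee^Z\le Cw$.

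Let $n_3$ count the $j\in S$ with $x_j^2\le24L/(\alpha\theta)$. It is binomial, and (11) gives $\mathbb En_3\le Cw/\sqrt\theta$. Since $3L|D|\le3Ln_3+\alpha\theta\|x_D\|^2/8$,
$$Y:=\Big(\frac{\alpha\theta}{8L}\|x_D\|^2+\theta m\Big)\mathbb 1\{|S|\le2k\}\le\frac ZL+3n_3 .$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{Y/6}\le\exp(Cw/\sqrt\theta)$.

If $|S|\le2k$ and $m>m_0$, then $Y\ge y_0:=\theta^3k/100$. For small $\eta$ we have $y_0\ge\eta^{-1/2}$. Also $Cw/\sqrt\theta\le y_0/24$, because $w\le\eta^4k$. For $Y\ge y_0$ we have $Y\le e^{-y_0/12}(e^{Y/6}-1)$. Since $Y\ge0$ always,
$$\mathbb E\big[Y\mathbb 1\{m>m_0\}\big]\le e^{-y_0/12}\big(e^{Cw/\sqrt\theta}-1\big)\le\frac{Cw}{\sqrt\theta}e^{-y_0/24}\le\theta^2w .$$
On $\{|S|\le2k\}$ we have $\mathcal X+L|F|\le CLY/\theta$. Together with (18), this proves (13). In particular it proves the bound on $F$ in (1).

**Step 5: every estimator with few false alarms misses the weak coefficients.** Put $t=\eta^{1/3}$ and
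$$W_t=\big\{j\in S:\big|\sqrt{s_j}|x_j|-\sqrt L\big|\le2t\sqrt L\big\}.$$
The gains $s_j$ depend only on $S$. Conditioning on $S$ and using (11) and (12), we find
$$\mathbb E^*|W_t|\le Ctw,\qquad \mathbb E^*|W|=(1+O(\eta^4))\vartheta_1w,\qquad \mathbb E^*\|x_W\|^2=(1+O(\eta^4))\frac{\vartheta_3}3Lw .\tag{19}$$
By Markov's inequality, $\mathbb E^*|S|/k=\mathbb P[\operatorname{Bin}(N-1,p)\le3k/2-1]\ge1/5$. Hence $c\le\vartheta_i\le C$.

Let $\widetilde S$ be as in (b), so that $\mathbb E^*|\widetilde S\setminus S|\le e^{\eta L}w$. Fix $j$ and $R\not\ni j$ with $|R|+1\le3k/2$. Fix also a value $x$ with $\beta:=\sqrt{h_j}|x|\le(1-2t)\sqrt L$. When $S=R\cup\{j\}$, we have $h_j=s_j$.

Compare the law of $z$ given $\{S=R\cup\{j\},\ x_j=x\}$ with its law given $\{S=R\}$. Under the first law, the likelihood ratio is $\exp(\beta^2/2+\beta\nu)$ with $\nu$ standard normal. It is at most $e^{(1-t)L/2}$ when $\nu\le t\sqrt L$. Therefore
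$$\mathbb P[j\in\widetilde S\mid S=R\cup\{j\},\,x_j=x]\le e^{-t^2L/2}+e^{(1-t)L/2}\,\mathbb P[j\in\widetilde S\mid S=R].$$
Integrate against $\pi(R)\kappa g(x)\,dx$ over these values of $x$, and sum over $j$ and $R$. This gives
$$\mathbb E^*|(W\setminus W_t)\cap\widetilde S|\le Cwe^{-t^2L/2}+C\sqrt Le^{-tL/2}e^{\eta L}w\le Ctw .$$
The last inequality uses $\sqrt L\le e^{\eta L/2}$ and $t^2L\ge1/t$. Elements of $W$ have $x_j^2\le L/\alpha$, so with (19),
$$\mathbb E^*\sum_{j\in W\cap\widetilde S}(L+x_j^2)\le CtLw .\tag{20}$$
Since $S\setminus\widetilde S\supseteq W\setminus\widetilde S$, (19) and (20) prove (b).

**Step 6: proof of (a).** By (13), the bound (20) applies to $\widetilde S=\widehat S$. This controls $W\setminus D$.

If $j\in D\setminus(W\cup W_t)$, then $\sqrt{s_j}|x_j|\ge(1+2t)\sqrt L\ge(1+t)\sqrt\Lambda$. For such $j$,
$$L+x_j^2\le Ct^{-2}\big(\sqrt{s_j}|x_j|-\sqrt\Lambda\big)^2 .$$
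Hence, by (13), (19) and $\theta\le t^3$,
$$\mathbb E^*\sum_{j\in D\setminus W}(L+x_j^2)\le CL\,\mathbb E^*|W_t|+Ct^{-2}\,\mathbb E^*\mathcal X\le CtLw .$$
This completes (1), and (2) follows from (19).

**Step 7: proof of (c).** Since $k\ge4$ and $p\to0$, we have $N\to\infty$. Then (H) gives $k\to\infty$, so $\mathbb E^*|S|/k\to1$.

By (4), $s_j$ is at most $1$ and at least the squared distance from $a_j$ to the span of the other active columns. Thus, on $\{|S|\le2k\}$,
$$0\le1-s_j\le\frac1\alpha\sum_{i\in S\setminus\{j\}}(a_i^\top a_j)^2 .$$
Proposition 5, with $r$ tending to infinity slowly enough, gives
$$\frac1k\,\mathbb E^*\sum_{j\in S}(1-s_j)\le\frac p{\alpha N}\sum_{i\ne j}(a_i^\top a_j)^2\to0 .\tag{21}$$
Since $s_j\ge\alpha$, it follows that $\vartheta_1,\vartheta_3\to1$. This proves (3).

Let $W^0=\{j\in S:x_j^2\le L\}\subseteq W$. By (11) and (21), $\mathbb E^*|W\setminus W^0|=o(w)$. With (1), we obtain
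$$\mathbb E^*\Big[|F|+\sum_{j\in D\triangle W^0}(1+x_j^2/L)\Big]=o(w).\tag{22}$$
The variable $\|x_{W^0}\|^2/L$ is a sum of independent $[0,1]$-valued variables, with total mean $(1+o(1))w/3$. When $w\to\infty$, Chebyshev's inequality and (22) give the convergence in probability. ∎

### 3.4 Proof of Theorem 3

The variable $|W^0|$ is binomial with $N$ trials and mean $(1+o(1))w$. It suffices to consider subsequences along which $w$ converges in $[0,\infty]$.

If the limit is finite, (22) shows that $F=\emptyset$ and $D=W^0$ with probability tending to one. Also $\mathbb P[W^0=\emptyset]-e^{-w}\to0$.

If the limit is infinite, $|W^0|/w\to1$ in probability. By (22), $|D|/w\to1$ in probability as well, so $\mathbb P[\widehat S=S]\to0$. ∎

## 4 Discussion

Theorem 2 says that the joint MAP estimator acts, to first order, as a threshold on the true coefficients at level $\sigma_e\sqrt{L/s_j}$. For $\mu_1=0$, the resulting energy is smaller than the bound of [1] by a factor of order $\sqrt{L/\rho}$. Since (2) is an asymptotic equality, its leading term cannot be improved for this estimator. By part (b), another estimator cannot improve it even if allowed on the order of $L$ false alarms per weak coefficient.

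The RIP constant does not appear in (3), although pairs of columns may have correlation as large as $\varepsilon$. Errors on a correlated block of size $q$ can be much more probable than isolated errors. Proposition 3 shows that such blocks are rare enough to offset a factor $e^{Lq/4}$, up to lower-order terms. Proposition 4 shows that the advantage is at most $e^{(1/4-c)Lq}$ whenever $\varepsilon<1$.

As an example of Theorem 3, take $\mu_1=0$, $\lambda=0$, $k\ge(\ln N)^5$, $p\to0$ and $\sigma_1/\sigma_e=ak\sqrt{\ln N}$ for a fixed $a>0$. Then $L\sim2\ln N$. For every sequence of unit-norm matrices satisfying RIP with a fixed $\varepsilon<1$, the probability of perfect recovery tends to $\exp(-2/(a\sqrt\pi))$.

The constants and the exponents in (H) have not been optimized, and we claim no numerical improvement over [1] at small problem sizes. For $\lambda=0$ and $\mu_1=0$, (H) also excludes a polylogarithmic window of SNR above $\ln(1/p)$. In that window we prove only Theorem 1 for the unmodified estimator. The exact formula is proved there with an extra penalty $\lambda=o(L)$, and we do not know whether that penalty is needed.
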